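\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\UL}{\mathcal{U}^{+}}

\begin{document}

\title{Short Proofs of Barrier Separation and the No-Deception Theorem
for the Classical Homicidal Chauffeur Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Homicidal Chauffeur game, a car with a bounded turn rate chases a
slower, agile evader. Mahapatra, Jha, Dorothy and Bopardikar showed that,
in the classical parameter range, an evader that uses its equilibrium
heading gains nothing by concealing the larger of its two speeds, provided
that it starts in the tributary region of both. Their proof appeals to a
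second theorem, that the barriers of two different speeds are disjoint,
which they obtain from an auxiliary differential game. We prove both
theorems directly from the classical constant-speed solution. Barrier
separation follows from one derivative of a polar angle. The no-deception
theorem turns out not to need barrier separation. It follows from a
path-length identity and a sign check on the boundary of the tributary
region, and the identity gives the exact time that the evader loses.
\end{abstract}

\begin{IEEEkeywords}
Pursuit-evasion games, Deception, Barriers
\end{IEEEkeywords}

\section{Introduction}
The Homicidal Chauffeur game (HCG) of Isaacs \cite{isaacs} sets a fast
pursuer with a minimum turn radius against a slow evader that can turn
instantly. Merz \cite{merz} studied its solution across the parameter
space, Pachter and Coates \cite{pachter} give a full account of the
classical parameter range, and Patsko and Turova \cite{patsko} survey its
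variants. This paper concerns the version in which the pursuer must infer
the evader's top speed from its motion.

\medskip

Concealment of speed was studied for turret defense in \cite{shishika}, and
later for a reach-avoid game in \cite{wu}. Mahapatra, Jha, Dorothy and
Bopardikar \cite{source} brought it to the HCG. They gave a numerical
example in which concealment pays, and showed that it does not pay from
states that are tributary for both speeds \cite[Thm.~3]{source}. A later
paper \cite{patra} designs a pursuit law that needs no speed estimate, in a
different parameter range. We know of no other proof of the theorems of
\cite{source}.

\medskip

The no-deception proof in \cite{source} invokes a description of the
players' paths in the fixed frame, together with a barrier separation
theorem \cite[Thm.~2]{source}. Most of the work goes into the latter. It
requires an auxiliary game with speed as a control, the usable part of that
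game, its Hamiltonian and costates, a semipermeability result from the
literature, and a crossing argument.

\medskip

We prove all three theorems of \cite{source} under the hypotheses made
there, and keep their numbering. In particular, the parameters are
classical, and deception alters the evader's speed but not its heading law.
First, one solution formula for the kinematics shows that capture time
increases with speed in the common tributary region. Second, the same
formula reduces barrier separation to a single differentiation, which
replaces the whole apparatus listed above. Finally, we prove the
no-deception theorem without barrier separation, for any finite number of
speed switches. This proof also verifies a point that is implicit in
\cite{source}: slowing down does not carry the state out of the tributary
region of the true speed.

\medskip

The explicit barrier and the turn-then-straight geometry go back to Isaacs
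\cite{isaacs}. The observation that the turning phase does not depend on
the evader's speed, so that slowing down only forfeits distance, is taken
from \cite{source}. What we add is the derivative \eqref{eq:key} and the
boundary calculation in Lemma~\ref{lem:stay}.

\section{Preliminaries: The Game with Full Information}

\subsection{Formulation}
The pursuer $P$ has unit speed, unit turn radius and turn rate
$u\in[-1,1]$. Let $z=(x,y)$ be the position of the evader $E$ in the frame
centered at $P$ whose $y$-axis is the heading of $P$. Put
\[
e(\psi)=(\sin\psi,\cos\psi),\qquad e'(\psi)=(\cos\psi,-\sin\psi).
\]
If $E$ has speed $m$ and relative heading $\psi$, then
\begin{equation}\label{eq:dyn}
\dot z=(-yu,\;xu-1)+m\,e(\psi).
\end{equation}
The capture time is the first time at which $|z|\le l$, where $l>0$ is
fixed throughout. It is minimized by $P$ and maximized by $E$. In the
full information game, $m$ is a known constant $\mu\in[0,1)$, and
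$(u^*,\psi^*)$ denotes the feedback equilibrium. By symmetry we consider
only $x\ge0$.

\medskip

\begin{assumption}\label{as:classical}
As in \cite[Assumption~3]{source}, each game considered is in the classical
case of \cite{isaacs,pachter}. In particular, $\mu^2+l^2<1$.
\end{assumption}

\subsection{The Classical Solution}
The theorems are statements about the following parts of the classical
solution \cite{isaacs,pachter}; see also \cite[Sec.~II]{source}. Let
$c=(1,0)$ be the center of the right turning circle of $P$.

\medskip

\begin{definition}[Barrier $\B_\mu$]\label{def:barrier}
Let $\phi=\arccos\mu$. The \emph{barrier} is the arc traced from
$l\,e(\phi)$ in backward time $\tau$ under $(u,\psi)=(1,\phi+\tau)$. It
ends when $\psi=2\pi-\phi$.
\end{definition}

\medskip

\begin{definition}[Tributary region $\T_\mu$]
On the \emph{universal line} $\UL=\{x=0,\ y>l\}$ we have
$(u^*,\psi^*)=(0,0)$. A \emph{tributary} is an equilibrium trajectory with
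$(u^*,\psi^*)=(1,\tau)$, where $\tau\in[0,2\pi)$ is the time left until it
merges with $\UL$. The \emph{tributary region} is the set of initial states
of tributaries.
\end{definition}

\medskip

\begin{definition}[Equivocal curve $\mathcal{E}_\mu$]\label{def:equiv}
The \emph{equivocal curve} continues the barrier to the negative $y$-axis.
Two equilibrium trajectories leave each of its points. One is a tributary.
The other runs along the curve, with $E$ heading straight at $P$.
\end{definition}

\medskip

We use two standard features of this solution. Both concern a single
constant speed.
\begin{itemize}
\item[(F1)] $\T_\mu$ lies in $|z-c|>1$. Between its end points, a tributary
runs in the interior of $\T_\mu$, and so in $x>0$.
\item[(F2)] In $x>0$, the boundary of $\T_\mu$ has two parts. One is the
limit of the tributaries as their merging point tends to $(0,l)$. The other
is an open $C^1$ arc $\Gamma_\mu$ formed by part of $\B_\mu$ and by
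$\mathcal{E}_\mu$. The region lies on one side of $\Gamma_\mu$, and a
tributary starts at each point of $\Gamma_\mu$.
\end{itemize}
If several equilibrium trajectories start at a point of $\T_\mu$, then
$(u^*,\psi^*)$ refers to the tributary, as in \cite{source}.

\subsection{Coordinates Adapted to the Turn}
For $u=1$, the drift $(-y,x-1)$ in \eqref{eq:dyn} is a rotation about $c$.
At the point $c+a\,e(\psi)+b\,e'(\psi)$ it equals
$b\,e(\psi)-a\,e'(\psi)$. Since $e''=-e$, the solutions of \eqref{eq:dyn}
with $u=1$ and $\dot\psi=-1$ are
\begin{equation}\label{eq:flow}
z=c+a\,e(\psi)+b\,e'(\psi),\qquad \dot a=m,\quad \dot b=0 .
\end{equation}

Every $z$ with $|z-c|>1$ can be written uniquely as
\begin{equation}\label{eq:coord}
z=c+s\,e(\theta)-e'(\theta),\qquad s>0,\quad 0\le\theta<2\pi .
\end{equation}
Thus $P$ can reach $z$ by turning right through the angle $\theta$ and then
driving straight for the distance $s$. We denote the length of this path by
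\[
L=\theta+s .
\]
The coordinates $(\theta,s)$ are smooth off the positive $y$-axis. On that
half-axis, $\theta=0$ and $s=y$.

\section{Dependence of the Solution on the Evader's Speed}
From now on, fix two speeds $\mu_1>\mu_2$.

\subsection{Capture Time in the Tributary Region}

\begin{theorem}\label{thm:mono}
Under Assumption~\ref{as:classical}, let
$z_0\in\T_{\mu_1}\cap\T_{\mu_2}$. The equilibrium capture time for the
speed $\mu_i$ is
\begin{equation}\label{eq:value}
t_f^i=\frac{L(z_0)-l}{1-\mu_i}.
\end{equation}
In particular, $t_f^1>t_f^2$.
\end{theorem}

\medskip

The reason is that the feedback law in $\T_\mu$ does not involve $\mu$.

\medskip

\begin{lemma}\label{lem:law}
In $\T_\mu$ we have $s+\mu\theta>l$ and
\begin{equation}\label{eq:law}
(u^*,\psi^*)=
\begin{cases}(1,\theta),&\theta>0,\\ (0,0),&\theta=0.\end{cases}
\end{equation}
If the players use \eqref{eq:law} and $E$ moves at any speed $m(t)$, then
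\begin{equation}\label{eq:rate}
\dot L=m-1 .
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem:law}:}
By \eqref{eq:flow}, the tributary that merges at $(0,y_1)$ is
$z=c+(y_1-\mu\tau)e(\tau)-e'(\tau)$. The coefficient $y_1-\mu\tau$ cannot
vanish, since $|z-c|>1$. Hence $\theta=\tau$ and $s+\mu\theta=y_1>l$, which
gives the first two claims. Under \eqref{eq:law}, we have
$(\dot\theta,\dot s)=(-1,m)$ while $\theta>0$, by \eqref{eq:flow}.
Afterwards $(\dot\theta,\dot s)=(0,m-1)$, by \eqref{eq:dyn}. \qed

\medskip

\emph{Proof of Theorem~\ref{thm:mono}:}
By \eqref{eq:rate}, $L$ falls at the rate $1-\mu_i$ from $L(z_0)>l$ to its
value $l$ at the capture point $(0,l)$. \qed

\medskip

Note that the proof of \eqref{eq:value} uses only $z_0\in\T_{\mu_i}$.

\subsection{Separation of the Barriers}

\begin{theorem}\label{thm:barrier}
Under Assumption~\ref{as:classical},
$\B_{\mu_1}\cap\B_{\mu_2}=\emptyset$.
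\end{theorem}

\medskip

We compare the barriers on a circle about $c$. Since
$c=\sin\phi\,e(\phi)+\cos\phi\,e'(\phi)$, formula \eqref{eq:flow} gives the
known parametrization of $\B_\mu$:
\begin{equation}\label{eq:barrier}
\begin{gathered}
z=c-d\,e(\psi)-\mu\,e'(\psi),\qquad \psi=\arccos\mu+\tau,\\
d=\sqrt{1-\mu^2}-l+\mu\tau>0 .
\end{gathered}
\end{equation}
In polar form, $c-z=r\,e(\beta)$, where
\[
r^2=d^2+\mu^2,\qquad \beta=\psi+\arcsin(\mu/r).
\]

\emph{Proof of Theorem~\ref{thm:barrier}:}
Along \eqref{eq:barrier}, the radius $r$ is nondecreasing in $\tau$. Its
initial value
\[
r_0(\mu)=\bigl(1+l^2-2l\sqrt{1-\mu^2}\bigr)^{1/2}
\]
is strictly increasing in $\mu$. Suppose that the two barriers share a
point, and fix $r$ to be its radius. Then $r\ge r_0(\mu_1)>r_0(\mu)$ for
all $\mu<\mu_1$. In particular $\mu_2>0$, because the radius is constant on
$\B_0$.

For each $\mu\in[\mu_2,\mu_1]$, the curve \eqref{eq:barrier}, prolonged if
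necessary, therefore reaches the radius $r$ at the unique time
\[
\tau(\mu)=\frac{\sqrt{r^2-\mu^2}-\sqrt{1-\mu^2}+l}{\mu},
\]
and $\tau(\mu)>0$ for $\mu<\mu_1$. Its polar angle there is
\[
\beta(\mu)=\arccos\mu+\tau(\mu)+\arcsin(\mu/r).
\]
Now
\[
\tau'(\mu)=-\frac{\tau(\mu)}{\mu}+\frac1{\sqrt{1-\mu^2}}
-\frac1{\sqrt{r^2-\mu^2}} .
\]
The last two terms cancel the derivatives of $\arccos\mu$ and
$\arcsin(\mu/r)$, so
\begin{equation}\label{eq:key}
\beta'(\mu)=-\frac{\tau(\mu)}{\mu}<0,\qquad \mu_2\le\mu<\mu_1 .
\end{equation}
Let $\psi_i$ be the value of $\psi$ at the shared point on $\B_{\mu_i}$. By
Definition~\ref{def:barrier}, $\psi_i\in(0,2\pi)$. Since
$\arcsin(\mu_2/r)<\arcsin(\mu_1/r)$, we obtain
\[
0<\beta(\mu_2)-\beta(\mu_1)<\psi_2-\psi_1<2\pi .
\]
This is impossible for two polar angles of the same point. \qed

\section{The Game with Asymmetric Information}
We now adopt the information pattern of \cite[Sec.~IV]{source}.

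\medskip

\begin{assumption}\label{as:info}
The speed $m(t)$ takes values in $\{\mu_1,\mu_2\}$ and switches finitely
often. At time $t$, $P$ applies the feedback $u^*$ of the game with speed
$\hat\mu(t)=\sup_{t'\le t}m(t')$. The evader applies the equilibrium
heading $\psi^*$, either of that game or of the game with its true top
speed $\mu_1$.
\end{assumption}

\medskip

\begin{definition}[Advantageous deception]
Let $J(m)$ be the resulting capture time. A speed schedule $m$ is an
\emph{advantageous deceptive strategy} if $J(m)>t_f^1$.
\end{definition}

\medskip

The deceptive strategies of \cite{source} are the schedules with a single
switch, from $\mu_2$ to $\mu_1$.

\medskip

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:classical} and~\ref{as:info}, let
$z_0\in\T_{\mu_1}\cap\T_{\mu_2}$. If $E$ spends a total time $\Delta$ at
the speed $\mu_2$ before capture, then
\begin{equation}\label{eq:loss}
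J(m)=t_f^1-\frac{\mu_1-\mu_2}{1-\mu_1}\,\Delta .
\end{equation}
Hence $E$ has no advantageous deceptive strategy.
\end{theorem}

\medskip

This will follow by integrating \eqref{eq:rate}, once we know that the law
\eqref{eq:law} remains in force.

\medskip

\begin{lemma}\label{lem:stay}
Let $z_0\in\T_{\mu_1}\cap\T_{\mu_2}$, and let $m$ be piecewise constant
with values in $[\mu_2,\mu_1]$. The trajectory generated by \eqref{eq:law}
stays in $\T_{\mu_1}$ until capture.
\end{lemma}

\medskip

\emph{Proof of Lemma~\ref{lem:stay}:}
We use the usual inward-pointing argument \cite{nagumo}. Write $\mu=\mu_1$,
and let $(\theta_0,s_0)$ be the coordinates of $z_0$. From time $\theta_0$
on, the state is on $\UL$, so consider $0<t<\theta_0$. Then
$\theta=\theta_0-t$ and $s=s_0+\int_0^t m$. By \eqref{eq:coord}, $z(t)$
lies on the segment that joins the positions at time $t$ of the two
tributaries from $z_0$. Thus $x>0$. Moreover,
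\[
s+\mu\theta\ge s_0+\mu_2\theta_0>l,
\]
whereas $s+\mu\theta=l$ on the limiting tributary in (F2). So the
trajectory can meet the boundary of $\T_\mu$ only on $\Gamma_\mu$.

Its velocity is $F_m=(-y,x-1)+m\,e(\theta)$. At each point of $\Gamma_\mu$
we exhibit a normal $n$ such that
\begin{equation}\label{eq:in}
n\cdot F_m>0\qquad\text{for all } m\in[0,\mu].
\end{equation}

\emph{On the barrier.} By \eqref{eq:barrier}, $dz/d\tau=-d\,e'(\psi)$, so
$n=-e(\psi)$ is a normal. Since $(-y,x-1)=d\,e'(\psi)-\mu\,e(\psi)$,
\[
n\cdot F_m=\mu-m\cos(\theta-\psi).
\]
This is positive because $\theta\not\equiv\psi\pmod{2\pi}$. Indeed,
$(z-c)\cdot e'(\theta)=-1$, while $(z-c)\cdot e'(\psi)=-\mu$.

\emph{On the equivocal curve.} Put $\rho=|z|$, $k=-y/\rho$ and
$q=e(\theta)\cdot z/\rho$. Here $k<1$ because $x>0$, and $q>-1$ because
$z\cdot e'(\theta)=\cos\theta-1\ne0$. On the equilibrium trajectory along
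the curve, $E$ heads at $P$, and the remaining time $(L-l)/(1-\mu)$ falls
at unit rate. Together with \eqref{eq:dyn} and \eqref{eq:rate}, this gives
\[
(\dot\rho,\dot L)=
\begin{cases}
(k-\mu,\ \mu-1)&\text{along }\mathcal{E}_\mu,\\
(k+mq,\ m-1)&\text{along }F_m .
\end{cases}
\]
Hence $n=(1-\mu)\nabla\rho+(k-\mu)\nabla L$ is normal to the curve, and
\[
n\cdot F_m=(\mu-m)(1-k)+m(1-\mu)(1+q)>0 .
\]

This proves \eqref{eq:in}. As $F_\mu$ is the initial velocity of a
tributary, $n$ points into $\T_\mu$. So every $F_m$ points strictly into
$\T_\mu$, and a trajectory in the interior cannot have a first contact with
$\Gamma_\mu$.

If $z_0$ is itself a boundary point, replace $m$ by $\mu$ on
$[0,\varepsilon]$, which takes the state into the interior by (F1), and let
$\varepsilon\to0$. Then $z(t)$ lies in the interior or on
$\Gamma_\mu\subset\T_\mu$. \qed

\medskip

\emph{Proof of Theorem~\ref{thm:main}:}
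Consider the trajectory generated by \eqref{eq:law}. It stays in
$\T_{\mu_1}$ by Lemma~\ref{lem:stay}. While $\hat\mu=\mu_2$, it is the
equilibrium trajectory for $\mu_2$, and so it also lies in $\T_{\mu_2}$. By
Lemma~\ref{lem:law}, the feedbacks in Assumption~\ref{as:info} agree with
\eqref{eq:law} along it, so it is the trajectory actually played.
Integrating \eqref{eq:rate} up to capture gives
\begin{align*}
L(z_0)-l&=\int_0^{J(m)}(1-m)\,dt\\
&=(1-\mu_1)J(m)+(\mu_1-\mu_2)\Delta .
\end{align*}
By \eqref{eq:value}, the left side equals $(1-\mu_1)t_f^1$. \qed

\medskip

\begin{remark}
The same proof covers any finite set of classical speeds, with largest
element $\mu_1$ and smallest element $\mu_2$, if $z_0$ is tributary for
each of them. Whenever $\hat\mu(t)>\mu_2$, apply Lemma~\ref{lem:stay} on
$[0,t]$ also with $\hat\mu(t)$ in place of $\mu_1$. The evader then loses
the time $\int_0^{J(m)}(\mu_1-m)\,dt/(1-\mu_1)$.
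\end{remark}

\section{Conclusion and Open Directions}
In the classical HCG, the barriers of different speeds are disjoint
because, on a circle about the turning center, their polar angle is
strictly monotone in the speed and changes by less than a full turn. From a
state that is tributary for both speeds, the equilibrium controls do not
depend on the pursuer's estimate, and each unit of time at the lower speed
brings capture forward by $(\mu_1-\mu_2)/(1-\mu_1)$. Neither proof needs an
auxiliary game. As in \cite{source}, the no-deception theorem concerns an
evader that keeps its equilibrium heading. We make no claim about deception
through heading, and we do not address the question, raised in
\cite{source}, of exactly which states admit advantageous deception.

\end{document}
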